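\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\EE{{\mathbb E}}
\def\FF{{\mathcal F}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Stochastic Krasnoselskii--Mann iterations in finite dimension]{Stochastic Krasnoselskii--Mann iterations in finite dimension: Square-summable residuals and faster rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a nonexpansive map in an arbitrary norm of $\RR^d$ and noise of bounded variance, Bravo and Cominetti proved that the stochastic Krasnoselskii--Mann iteration with stepsizes $n^{-a}$ converges when $2/3<a\le1$, with residual bounds that approach $n^{-1/6}$. We strengthen this theorem in two directions. Under the same hypotheses, the residuals satisfy the square-summability estimate known in Euclidean spaces, and for $a$ slightly above $2/3$ they decay polynomially faster than $n^{-1/6}$, outside a set of iterations whose logarithmic density can be made arbitrarily small. When the standard deviation of the noise is bounded by the power $\beta\in[0,1]$ of the residual, convergence holds for $(2-\beta)/(3-\beta)<a\le1$, and constant stepsizes attain the rate $n^{-1/(6-2\beta)}$. These last two exponents are optimal. The proofs rest on a deterministic bound for the number of time scales at which an averaged iteration can be slow.
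\end{abstract}

\maketitle

\section{Introduction}

Let $\|\cdot\|$ be any norm on $\RR^d$, and let $T:\RR^d\to\RR^d$ be nonexpansive for this norm, with $\fix(T)\neq\emptyset$. When $T$ is only available through noisy evaluations, the basic method for finding a fixed point is the stochastic Krasnoselskii--Mann iteration
\begin{equation}\label{skm}\tag{\textsc{skm}}
(\forall\,n\geq 1)\quad x_n=(1-\alpha_n)\,x_{n-1}+\alpha_n\,(Tx_{n-1}+U_n),
\end{equation}
with deterministic stepsizes $\alpha_n$ and a noise $(U_n)$ adapted to a filtration $(\FF_n)$. Its progress is measured by the residual
\[
r_n=\|x_n-Tx_n\|.
\]

The reference result for general norms is due to Bravo and Cominetti \cite[Theorems 2.5, 2.10 and 4.4]{bc}. For martingale difference noise with bounded variance and $\alpha_n=1/(n+1)^a$ with $\frac23<a<1$, it states that $x_n$ converges almost surely to a fixed point and that
\begin{equation}\label{eq:bc}
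\EE(r_n)=O\big(n^{-(1-a)/2}\big).
\end{equation}
Their analysis gives no exponent above $\frac16$. It relies on an estimate that holds in every normed space and treats each $n$ separately.

That estimate is tight for a plane rotation whose angle is tuned to $n$. However, one rotation is slow at only one time scale, and $\RR^d$ has room for only finitely many independent rotations. We prove that a restriction of this kind holds for every nonlinear nonexpansive map and every norm, and we derive its consequences for \eqref{skm}.

\subsection{Our contribution}
We let the variance depend on the residual. Our standing assumptions are that, for all $n\ge1$,
\begin{gather}
\alpha_n\in(0,1)\quad\text{and}\quad t_n\triangleq\textstyle\sum_{k=1}^n\alpha_k\to\infty,\label{H0}\tag{$\textsc{h}_0$}\\
\EE(U_n\,|\,\FF_{n-1})=0\quad\text{and}\quad \alpha_n\,\EE(\|U_n\|^2)\le\nu_n^2+\eta_n^2\,\EE(r_{n-1}^2),\label{H1}\tag{$\textsc{h}_1$}
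\end{gather}
where $\nu_n\ge0$ and $\eta_n\ge\alpha_n$ are deterministic nonincreasing sequences. For nonincreasing stepsizes and variances bounded by $\theta^2$, one takes $\nu_n=\theta\sqrt{\alpha_n}$ and $\eta_n=\alpha_n$. Nothing further is assumed about $T$ or the norm.

\medskip
\noindent{\bf\em Convergence and error bounds:}
\begin{itemize}\setlength\itemsep{0.4em}
\item Theorem~\ref{thm:conv} gives almost sure convergence when $\sum\alpha_n\nu_n$ and $\sum\alpha_n\eta_n^2$ are finite. The first series plays the role of the one in \cite{bc}. For noise proportional to the residual, the second is the Robbins--Monro series $\sum\alpha_n^2$.
\item Theorem~\ref{thm:error} bounds the last residual in mean square and shows that $\sum\alpha_n\,\EE(r_{n-1}^2)<\infty$. This estimate was obtained in \cite[Proposition 5.1]{bc} for Euclidean norms. It does not follow from the rate \eqref{eq:bc}, which leads to the harmonic series.
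\end{itemize}

\medskip
\noindent{\bf\em Special cases:}
\begin{itemize}\setlength\itemsep{0.4em}
\item If the variance is at most a multiple of $r_{n-1}^{2\beta}$, Theorem~\ref{thm:beta} replaces the exponents $\frac23$ and $\frac16$ by $\frac{2-\beta}{3-\beta}$ and $\frac1{6-2\beta}$, and both are optimal. For random coordinate updates they equal $\frac12$ and $\frac14$.
\item Under exactly the hypotheses of \eqref{eq:bc}, with $a=\frac23+\varepsilon$, Theorem~\ref{thm:most} shows that almost surely $r_n\le n^{-p}$ outside a set of logarithmic density $O(d\varepsilon)$, for every $p<\frac16+\frac\varepsilon4$. Every exponent below $\frac16+\frac1{36d+12}$ is achieved on a set of positive logarithmic density.
\end{itemize}

\medskip
The last result concerns most iterations rather than all of them, and the gain decreases with the dimension. Section~\ref{sec:tight} explains why limitations of this kind are to be expected. Unlike \cite{bc}, we do not compute the constants, and we do not treat stepsizes that stay away from zero over an infinite horizon.

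\subsection{Some notation}
The letter $C$ stands for constants that depend only on the normed space and may change from line to line. We write $\Lt{Z}=\EE(Z^2)^{1/2}$. The initial point may be any square-integrable $\FF_0$-measurable vector, and $R=\Lt{\dist(x_0,\fix(T))}$. By induction, \eqref{H1} then implies that every $x_n$ is square-integrable. The upper logarithmic density of a set $A$ of positive integers is $\limsup_{N}\frac1{\ln N}\sum_{n\in A,\,n\le N}\frac1n$.

\subsection{Related work}
For the noiseless iteration in normed spaces, the rate $O(1/\sqrt n)$ is due to Baillon and Bruck \cite{bb}. Cominetti, Soto and Vaisman \cite{csv} extended it to general stepsizes by a random walk argument, and Bravo, Cominetti and Pavez-Sign\'e \cite{bcp} included errors. This inexact bound is the basis of \cite{bc} and of its extension to Markovian noise by Blaser and Zhang \cite{bz}. A bound on the noise in terms of the residual is used in \cite{rvi} to study RVI-$Q$-learning.

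Much more is known in Hilbert spaces, where square-summability of the residuals is a classical consequence of the parallelogram law. Cortild, Cartis and Peypouquet \cite{ccp} only require a finite variance at one fixed point, provided that the sampled maps are nonexpansive. Tamizholi, Chandak and Singh \cite{tcs} obtain Euclidean last-iterate rates that are optimal up to logarithms. For noise proportional to the residual, they recover the noiseless rate for every $0<a<1$. We will see that this fails in general norms.

Anchored methods of Halpern type have better oracle complexity than \eqref{skm}. They reach a residual $\epsilon$ with about $\epsilon^{-5}$ samples in \cite{bco}, and with about $\epsilon^{-3}$ samples in $\ell_p$, $p\ge2$, in \cite{dgm,lee}. We do not improve those bounds. Our subject is the unmodified iteration \eqref{skm}, including the convergence of its iterates.

Several ingredients of our proofs are borrowed. The comparison with a differential equation over short intervals is standard \cite{ben}, and restarting a noiseless orbit from a noisy iterate is used in \cite{ccp,tcs}. Lemmas~\ref{lem:bb} and~\ref{lem:compare} are variants of the estimates in \cite{bb,csv,bcp}. We also use the theorem of Stepanov and Teplitskaya \cite{st} on the length of self-contracted curves, a notion introduced in \cite{dls}. To our knowledge, the count of slow scales in Theorem~\ref{thm:det} is new even without noise.

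\subsection{Structure of the paper}
Section~\ref{sec:main} states the deterministic estimate and deduces convergence and error bounds for \eqref{skm}. Section~\ref{sec:beta} applies them to noise that decreases with the residual, and Section~\ref{sec:bounded} treats bounded variances. Lower bounds are given in Section~\ref{sec:tight}. The deterministic estimate is proved in Appendix~\ref{app}.

\section{Almost sure convergence and error bounds}\label{sec:main}

We begin with a deterministic result. Let $G=\frac12(I+H)$ with $H:\RR^d\to\RR^d$ nonexpansive and $\fix(G)\ne\emptyset$, and put $\rho(x)=\|x-Gx\|$. Consider points $w_i$ and numbers $\epsilon_i$ such that
\[
\|w_i-Gw_{i-1}\|\le\epsilon_i\quad(i\ge1),\qquad K\triangleq\dist(w_0,\fix(G))+\sum_{i\ge1}\epsilon_i<\infty .
\]
The residual at time $4^j$ is expected to be of order $2^{-j}$. We measure how slow the sequence is at this scale by
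\[
u_j=\inf_{y\in\RR^d}\big\{2^j\rho(y)+\|w_{4^j}-y\|\big\}\qquad(j\ge0).
\]
Taking $y\in\fix(G)$ gives $u_j\le K$, which corresponds to the classical rate. Finally, set $g_0=\rho(w_0)$, $g_1=\rho(w_1)$, and $g_i=5\cdot2^{-j}u_j$ for $2\cdot4^j\le i<8\cdot4^j$.

\begin{theorem}\label{thm:det}
The following hold.
\begin{itemize}
\item[(a)] For all $i\ge0$,
\[
\rho(w_i)\le g_i+8\sum_{i/8<k\le i}\frac{\epsilon_k}{\sqrt{i-k+1}}.
\]
\item[(b)] $\sum_j u_j^2\le CK^2$. Consequently, $\sup_i\,(i+1)g_i^2+\sum_i g_i^2\le CK^2$.
\item[(c)] If $0<\gamma<\gamma'$ and $\sum_{k>i}\epsilon_k=O(i^{-2\gamma'})$, then
\[
\limsup_{J\to\infty}\ \tfrac1J\,\#\{j<J:\ u_j>4^{-\gamma j}\}\le4d\gamma .
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}
In particular, $\sum_i\|G^{i+1}x-G^ix\|^2\le C\dist(x,\fix(G))^2$ in every finite dimensional normed space.
\end{remark}

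\subsection{Reduction to a constant stepsize}\label{sec:red}
Let $\phi_t$ be the flow of $\dot x=Tx-x$, and let $v(x)=\|x-Tx\|$. The formula
\[
\phi_tx=e^{-t}x+\int_0^te^{s-t}\,T\phi_sx\,ds
\]
and Gronwall's lemma show that $\phi_t$ is nonexpansive. Hence the speed $v(\phi_tx)$ is nonincreasing in $t$. Since $I-T$ is $2$-Lipschitz, $\phi_t-I$ is $2t$-Lipschitz and
\begin{equation}\label{eq:euler}
\|\phi_tx-x\|\le t\,v(x),\qquad\|\phi_tx-x-t(Tx-x)\|\le t^2v(x).
\end{equation}
Take $h=\ln2$ and $G=\phi_h$. The same formula shows that $G=\frac12(I+H)$ with $H$ nonexpansive. As $h-h^2>\frac15$, \eqref{eq:euler} gives $\frac15v\le\rho\le v$, so that $\fix(G)=\fix(T)$.

Suppose that $\alpha_n\le\frac14$ for all $n$. Let $n_i=\max\{n\ge0:t_n\le ih\}$ and $B_i=\{n_{i-1}+1,\dots,n_i\}$. Then $0\le ih-t_{n_i}<\frac14$ and $\frac13<\sum_{k\in B_i}\alpha_k<1$. Define
\begin{gather*}
w_i=\phi_{ih-t_{n_i}}(x_{n_i}),\qquad \hat r_i=\max_{n_{i-1}\le n\le n_i}r_n,\\
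\epsilon_i=\max_{n\in B_i}\big\|x_n-\phi_{t_n-t_{n_{i-1}}}(x_{n_{i-1}})\big\|.
\end{gather*}
We have $w_0=x_0$ and, by nonexpansivity of the flow, $\|w_i-Gw_{i-1}\|\le\epsilon_i$. The function $v$ is $2$-Lipschitz, so $v(\phi_sx)\ge\frac12v(x)$ for $s\le\frac14$. Therefore
\begin{equation}\label{eq:rhat}
\hat r_i\le r_{n_{i-1}}+2\epsilon_i\le10\,\rho(w_{i-1})+2\epsilon_i .
\end{equation}

Let $\bar\nu_i$ and $\bar\eta_i$ be the values of $\nu_n$ and $\eta_n$ at the first index of $B_i$. We write $e_i=\Lt{\epsilon_i}$, $m_i=\Lt{\rho(w_i)}$, and
\[
K_n=R+\nu_1+\sum_{k=1}^n\alpha_k\nu_k,\qquad\kappa_n^2=\eta_1^2+\sum_{k=1}^n\alpha_k\eta_k^2 .
\]

\begin{lemma}\label{lem:main}
There is $c_0\in(0,\frac14]$, depending only on the normed space, with the following property. Assume \eqref{H0}, \eqref{H1} and $\kappa_n\le c_0$, and let $n\in B_N$. Then
\begin{equation}\label{eq:ei}
e_i\le C(\bar\nu_i+\bar\eta_i\,m_{i-1})\qquad(i\ge1),
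\end{equation}
and
\begin{equation}\label{eq:sums}
\sum_{i\le N}e_i+\max_{i\le N}\,i\,e_i\le CK_n,\qquad\sum_{i\le N}m_i^2+\max_{i\le N}\,(i+1)m_i^2\le CK_n^2 .
\end{equation}
\end{lemma}

\begin{proof}
For all $k$ we have $\alpha_k\le\eta_1\le c_0\le\frac14$, so the construction above applies. By \eqref{eq:euler}, $x_k$ differs from $\phi_{\alpha_k}(x_{k-1})+\alpha_kU_k$ by at most $\alpha_k^2r_{k-1}$. Since $\phi_{\alpha_k}-I$ is $2\alpha_k$-Lipschitz, the discrete Gronwall lemma yields
\[
\epsilon_i\le C\max_{l\in B_i}\Big\|\sum_{k\in B_i,\,k\le l}\alpha_kU_k\Big\|+C\sum_{k\in B_i}\alpha_k^2r_{k-1}.
\]
We apply Doob's inequality in an equivalent Euclidean norm, and then use \eqref{H1} and $\alpha_k\le\eta_k$. This gives $e_i\le C(\bar\nu_i+\bar\eta_i\Lt{\hat r_i})$. Substituting \eqref{eq:rhat} and using $\bar\eta_i\le c_0$, we obtain \eqref{eq:ei} for $c_0$ small.

By monotonicity, $\bar\nu_i\le3\sum_{k\in B_{i-1}}\alpha_k\nu_k$ for $i\ge2$, and likewise for $\bar\eta_i^2$. Thus, for $i\le N$,
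\begin{equation}\label{eq:mono}
i\,\bar\nu_i\le\sum_{k\le N}\bar\nu_k\le3K_n,\qquad i\,\bar\eta_i^2\le\sum_{k\le N}\bar\eta_k^2\le3\kappa_n^2 .
\end{equation}
Put $\Sigma=\sum_{i\le N}e_i$ and $f_i=\sum_{i/8<k\le i}e_k/\sqrt{i-k+1}$. Exchanging the order of summation gives
\begin{equation}\label{eq:fi}
\sum_{i\le N}\frac{f_i}{\sqrt{i+1}}\le C\Sigma .
\end{equation}
We now apply Theorem~\ref{thm:det} pathwise to $w_0,\dots,w_N$, continued by exact iterations of $G$. Here $\Lt K\le R+\Sigma$, so for $i\le N$
\begin{equation}\label{eq:mi}
m_i\le\Lt{g_i}+8f_i,\qquad(i+1)\Lt{g_i}^2+\sum_{k\le N}\Lt{g_k}^2\le C(R+\Sigma)^2 .
\end{equation}
Sum \eqref{eq:ei} over $i\le N$. Bounding the terms in $g_i$ by Cauchy--Schwarz, and the terms in $f_i$ by \eqref{eq:mono} and \eqref{eq:fi}, we get
\[
\Sigma\le CK_n+C\kappa_n(R+\Sigma).
\]
Hence $\Sigma\le CK_n$ for $c_0$ small.

Next let $M=\max_{i\le N}\sqrt{i+1}\,m_i$. By \eqref{eq:ei} and \eqref{eq:mono}, $i\,e_i\le C(K_n+\kappa_nM)$ for $i\le N$, and therefore $\sqrt{i+1}\,f_i\le C(K_n+\kappa_nM)$. Then \eqref{eq:mi} gives $M\le C(K_n+\kappa_nM)$, so $M\le CK_n$ for $c_0$ small. This bounds both maxima in \eqref{eq:sums}. It also gives $f_i^2\le CK_nf_i/\sqrt{i+1}$, and the bound on $\sum m_i^2$ follows from \eqref{eq:fi} and \eqref{eq:mi}.
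\end{proof}

\subsection{Convergence of the iterates}
Our summability condition is
\begin{equation}\label{H2}\tag{$\textsc{h}_2$}
\sum_{n\ge1}\alpha_n\nu_n<\infty\qquad\text{and}\qquad\sum_{n\ge1}\alpha_n\eta_n^2<\infty .
\end{equation}

\begin{theorem}\label{thm:conv}
Under \eqref{H0}, \eqref{H1} and \eqref{H2}, the iterates of \eqref{skm} converge almost surely to a random point of $\fix(T)$.
\end{theorem}

\begin{proof}
The assumptions force $\eta_n\to0$. After discarding finitely many iterations, we may therefore assume that $\kappa_n\le c_0$ for all $n$. Since $K_n$ is bounded, Lemma~\ref{lem:main} gives $\sum_i\epsilon_i<\infty$ almost surely. On this event, parts (a) and (b) of Theorem~\ref{thm:det} give $\rho(w_i)\to0$.

For each $y\in\fix(T)$ we have $\|w_i-y\|\le\|w_{i-1}-y\|+\epsilon_i$, so $\|w_i-y\|$ converges. Thus $(w_i)$ has a cluster point $x^*$, which is fixed because $\rho(w_i)\to0$. Taking $y=x^*$ shows that $w_i\to x^*$. Finally, for $n\in B_i$, \eqref{eq:euler} gives $\|x_n-w_{i-1}\|\le\epsilon_i+5\rho(w_{i-1})\to0$.
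\end{proof}

\begin{example}
Let $\alpha_n=1/(n+1)^a$ with $a\le1$. Condition \eqref{H2} holds for bounded variances if $a>\frac23$, and for variances of order $t_n^2$ if $a>\frac45$. These are the two regimes worked out in \cite{bc}. In both, one may add any multiple of $\EE(r_{n-1}^2)$ to the variance.
\end{example}

\subsection{Error bounds}

\begin{theorem}\label{thm:error}
Assume \eqref{H0} and \eqref{H1}. If $\kappa_n\le c_0$, then
\begin{equation}\label{eq:error}
\EE(r_n^2)\le\frac{CK_n^2}{t_n}\qquad\text{and}\qquad\sum_{k=1}^n\alpha_k\,\EE(r_{k-1}^2)\le CK_n^2 .
\end{equation}
Under \eqref{H2}, with no smallness condition, $\EE(r_n^2)=O(1/t_n)$ and
\[
\sum_{n\ge1}\alpha_n\,\EE(r_{n-1}^2)<\infty .
\]
\end{theorem}

\begin{proof}
Let $n\in B_N$. Then $t_n\le N$, $r_n\le\hat r_N$, and $\sum_{k\le n}\alpha_kr_{k-1}^2\le\sum_{i\le N}\hat r_i^2$. So \eqref{eq:error} follows from \eqref{eq:rhat} and \eqref{eq:sums}. Under \eqref{H2}, we apply \eqref{eq:error} after discarding finitely many iterations.
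\end{proof}

\section{An application to residual-dependent noise}\label{sec:beta}

For $\beta\in[0,1]$ and $\theta\ge0$, consider the condition
\begin{equation}\label{Vb}\tag{$\textsc{v}_\beta$}
(\forall\,n\ge1)\quad\EE(U_n\,|\,\FF_{n-1})=0\quad\text{and}\quad\EE(\|U_n\|^2)\le\theta^2\,\EE(r_{n-1}^{2\beta}).
\end{equation}
With the convention $0^0=1$, the case $\beta=0$ is that of bounded variances.

The case $\beta=1$ includes random coordinate updates, where $Tx_{n-1}-x_{n-1}$ is replaced by $d$ times its component along a uniformly chosen axis. The norm need not be adapted to the coordinates.

The case $\beta=\frac12$ includes unbiased random rounding of $Tx_{n-1}-x_{n-1}$ to a fixed grid $\Delta\mathbb Z^d$. Indeed, rounding a real number $z$ in this way has variance at most $\Delta|z|$.

\begin{theorem}\label{thm:beta}
Assume \eqref{Vb}, and let $a_\beta=\frac{2-\beta}{3-\beta}$.
\begin{itemize}
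\item[(a)] If $(\alpha_n)$ is nonincreasing, satisfies \eqref{H0}, and $\sum_n\alpha_n^{1/a_\beta}<\infty$, then $x_n$ converges almost surely to a fixed point and $\EE(r_n^2)=O(1/t_n)$. This covers $\alpha_n=1/(n+1)^a$ for $a_\beta<a\le1$.
\item[(b)] For a fixed horizon $n$, take $\alpha_k\equiv c\,n^{-a_\beta}$ with $c=c_0^4/(4(1+\theta)^4)$. Then
\[
\Lt{r_n}\le C(1+\theta)^2(R+\theta)\;n^{-1/(6-2\beta)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $z_k=\alpha_k^{1/(4-2\beta)}$. Distinguishing the cases $r\le z_k$ and $r>z_k$, we see that $\alpha_kr^{2\beta}\le z_k^4+z_k^2r^2$ for all $r\ge0$. Hence \eqref{H1} holds with $\nu_k=\theta z_k^2$ and $\eta_k=(1+\theta)z_k$. Since $\alpha_kz_k^2=\alpha_k^{1/a_\beta}$, part (a) follows from Theorems~\ref{thm:conv} and~\ref{thm:error}.

In (b) we have $z_1^2\le\sqrt c$ and $\sum_{k\le n}\alpha_kz_k^2=c^{1/a_\beta}\le\sqrt c$. Thus $\kappa_n^2\le2(1+\theta)^2\sqrt c=c_0^2$ and $K_n\le R+2\theta$. We conclude by \eqref{eq:error} with $t_n=c\,n^{1/(3-\beta)}$.
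\end{proof}

For $\beta=1$, the series conditions in (a) are exactly those of Robbins and Monro: $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.

\section{The case of uniformly bounded variances}\label{sec:bounded}

We return to the setting of \eqref{eq:bc}. Every trajectory converges strictly faster than this bound, and the gain is polynomial at most iterations.

\begin{theorem}\label{thm:most}
Let $(U_n)$ be a martingale difference sequence with $\EE(\|U_n\|^2)\le\theta^2$, and let $\alpha_n=1/(n+1)^a$ with $\frac23<a<1$. Then $r_n=o(n^{-(1-a)/2})$ almost surely. Moreover, for every $0<s<\frac{3a-2}4$, the set
\[
\big\{n\ge1:\ r_n>n^{-\frac{1-a}2-s}\big\}
\]
almost surely has upper logarithmic density at most $\dfrac{4ds}{1-a}$.
\end{theorem}

\begin{proof}
Take $\nu_n=\theta\sqrt{\alpha_n}$ and $\eta_n=\alpha_n$, so that \eqref{H2} holds. We start the construction of Section~\ref{sec:red} at an index late enough for Lemma~\ref{lem:main} to apply with every horizon, and we keep the original numbering of the iterates. Then $n_i/i^{1/(1-a)}$ has a positive finite limit. The $m_i$ are bounded, so \eqref{eq:ei} gives
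\[
e_i=O\big(i^{-a/(2-2a)}\big)=O\big(i^{-1-2\gamma_0}\big),\qquad\gamma_0\triangleq\frac{3a-2}{4(1-a)} .
\]

Fix $\frac s{1-a}<\gamma<\gamma'<\gamma_0$. The series $\sum_kk^{2\gamma'}\epsilon_k$ and $\sum_kk^{1+4\gamma'}\epsilon_k^2$ have finite expectation. Hence, almost surely,
\[
\sum_{k>i}\epsilon_k=O(i^{-2\gamma'})\qquad\text{and}\qquad\sum_{k>i}\epsilon_k^2=O(i^{-1-4\gamma'}).
\]
Say that $n$ belongs to scale $j$ if $n\in B_{i+1}$ with $2\cdot4^j\le i<8\cdot4^j$. For such $n$, inequality \eqref{eq:rhat}, Theorem~\ref{thm:det}(a) and Cauchy--Schwarz give
\[
r_n\le50\cdot2^{-j}u_j+O\big(i^{-\frac12-2\gamma'}\sqrt{\ln i}\,\big).
\]
Both $i$ and $4^j$ are of order $n^{1-a}$, and $u_j\to0$ by Theorem~\ref{thm:det}(b). This proves the first claim.

The same inequality gives $r_n\le n^{-(1-a)/2-s}$ for all large $n$ whose scale satisfies $u_j\le4^{-\gamma j}$. By Theorem~\ref{thm:det}(c), the remaining scales have upper density at most $4d\gamma$. The sum of $1/n$ over scale $j$ tends to $\ln4/(1-a)$ as $j\to\infty$. So the exceptional iterations have upper logarithmic density at most $4d\gamma$. It remains to let $\gamma$ decrease to $s/(1-a)$ along a sequence.
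\end{proof}

For $a=\frac23+\varepsilon$, the exponent $\frac{1-a}2+s$ can be taken arbitrarily close to $\frac16+\frac\varepsilon4$, and the exceptional set has upper logarithmic density less than $9d\varepsilon/(1-3\varepsilon)$. This quantity tends to $0$ with $\varepsilon$, and equals $1$ at $\varepsilon=1/(9d+3)$. The latter choice gives the exponent $\frac16+\frac1{36d+12}$ announced in the introduction.

\section{Some comments on tightness}\label{sec:tight}

Our lower bounds use the fact that, in a nonsmooth norm, centered noise can reproduce deterministic errors.

\begin{lemma}\label{lem:embed}
Let $T_0$ be a nonexpansive map with a fixed point on a real normed space $Y$ of dimension $m$. Consider deterministic sequences with $b_0=0$ and
\[
\xi_k=(1-\alpha_k)\xi_{k-1}+\alpha_k(T_0\xi_{k-1}+c_k),\qquad b_k=(1-\alpha_k)b_{k-1}+\alpha_k\|c_k\| .
\]
On $Y\times\RR^{2m}$ with the norm $\|u\|+\|y\|_1$, there are a nonexpansive map $T$ with $\fix(T)=\fix(T_0)\times\{0\}$ and a martingale difference noise such that \eqref{skm}, started at $(\xi_0,0)$, satisfies
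\[
r_k\ge\|\xi_k-T_0\xi_k\|,\quad\|x_k\|\ge\|\xi_k\|,\quad\EE(\|U_k\|^2\,|\,\FF_{k-1})\le\frac{2m^2b_k\|c_k\|}{\alpha_k}.
\]
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_{2m}$ be the vectors of an Auerbach basis of $Y$ and their negatives. Write $c_k=\sum_lc_{k,l}f_l$ with $0\le c_{k,l}\le\|c_k\|$ and at most $m$ nonzero coefficients. Set
\[
V(y)=\sum_l|y_l|f_l,\qquad T(u,y)=\big(T_0(u+V(y)),\,0\big).
\]
This map is nonexpansive and has the stated fixed points.

Let $p_{0,l}=0$ and $p_{k,l}=(1-\alpha_k)p_{k-1,l}+\alpha_kc_{k,l}$, so that $p_{k,l}\le b_k$. Starting from $y_0=0$, draw $y_{k,l}\in\{-p_{k,l},p_{k,l}\}$ with conditional mean $(1-\alpha_k)y_{k-1,l}$. This is possible because $p_{k,l}\ge(1-\alpha_k)p_{k-1,l}$. Define $\alpha_kU_k=(0,\,y_k-(1-\alpha_k)y_{k-1})$. Its $l$-th $y$-coordinate has conditional variance
\[
p_{k,l}^2-(1-\alpha_k)^2p_{k-1,l}^2\le2\alpha_kb_kc_{k,l}.
\]
At most $m$ of these are nonzero, which gives the variance bound.

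Finally, $V(y_k)=(1-\alpha_k)V(y_{k-1})+\alpha_kc_k$, so the iterates are $x_k=(\xi_k-V(y_k),y_k)$. The other two bounds follow from $\|V(y_k)\|\le\|y_k\|_1$.
\end{proof}

We first show that no choice of stepsizes improves the rate in Theorem~\ref{thm:beta}(b).

\begin{proposition}\label{prop:rate}
There is a norm on $\RR^6$ with the following property. For every $\beta\in[0,1]$, every $n\ge1$ and all stepsizes in $(0,1)$, some instance with $R=1$ satisfies \eqref{Vb} with $\theta=1$ and $r_n\ge\frac15\,n^{-1/(6-2\beta)}$ almost surely.
\end{proposition}

\begin{proof}
Let $z=n^{-1/(6-2\beta)}$. Take $Y=\CC$, $\xi_0=1$ and $T_0\xi=\omega\xi$, where $|\omega|=1$ and $|1-\omega|=\chi\triangleq z/4$. The numbers $\lambda_k=1-\alpha_k+\alpha_k\omega$ satisfy
\begin{equation}\label{eq:rot}
1\ge|\lambda_k|\ge|\lambda_k|^2\ge1-\alpha_k\chi^2 .
\end{equation}
If $k\le n$ and $\alpha_k\ge z^{4-2\beta}$, choose $c_k$ so that $\xi_k=\lambda_k\xi_{k-1}/|\lambda_k|$. Otherwise let $c_k=0$. In both cases $|c_k|\le\chi^2$, so $b_k\le\chi^2$.

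Up to time $n$, the stepsizes smaller than $z^{4-2\beta}$ sum to at most $z^{-2}$. Hence $|\xi_k|^2\ge\frac{15}{16}$ for $k\le n$, and Lemma~\ref{lem:embed} gives $r_k\ge z/5$. The conditional variance vanishes when $c_k=0$. Otherwise it is at most $8\chi^4z^{2\beta-4}=z^{2\beta}/32\le r_{k-1}^{2\beta}$.
\end{proof}

The case $\beta=0$ explains the form of Theorem~\ref{thm:most}: at a prescribed iteration, no exponent above $\frac16$ holds uniformly over all maps. Next we show that the threshold in Theorem~\ref{thm:beta}(a) cannot be lowered. We do not treat the endpoint $a=a_\beta$.

\begin{proposition}\label{prop:div}
Let $\beta\in[0,1]$ and $\alpha_k=1/(k+1)^a$ with $0<a<a_\beta$. There is an instance in dimension $15$ that satisfies \eqref{Vb} for some $\theta$ and has $\|x_k\|\to\infty$ almost surely.
\end{proposition}

\begin{proof}
We use two planes that take turns in rotating more and more slowly. For $j\ge0$, let $I_j=[j^3,(j+2)^3]$, and choose $\omega_j\in\CC$ with $|\omega_j|=1$ and $|1-\omega_j|=2^{-j}$. For $p\in\{0,1\}$ define
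\[
A_p(z)=\omega_j\big(1-e^{-\dist(z,\,\RR\setminus I_j)}\big)\qquad\text{if }z\in I_j\text{ and }j\equiv p\ (\mathrm{mod}\ 2),
\]
and $A_p(z)=0$ elsewhere. This function is Lipschitz, with $|A_p|+|A_p'|\le1$ almost everywhere. Let $P$ be the projection of $\CC$ onto the unit disc. Then
\[
T_0(u_0,u_1,z)=\big(A_0(z)Pu_0,\ A_1(z)Pu_1,\ z\big)
\]
is nonexpansive on $Y=\CC^2\times\RR$ for the norm $\max\{|u_0|,|u_1|,|z|\}$, and fixes $0$.

Let $\psi:\RR\to[0,1]$ be Lipschitz, equal to $0$ within distance $\frac14$ of the even integers, and equal to $1$ at distance at least $\frac12$ from them. Put $s_k=\log_4(4+t_k)$. We define $\xi_k=(u_{0,k},u_{1,k},s_k^3)$ by requiring $|u_{p,k}|=\psi(s_k-p)$, and by giving $u_{p,k}$ the argument of
\[
\big(1-\alpha_k+\alpha_kA_p(s_{k-1}^3)\big)\,u_{p,k-1}.
\]
The argument is arbitrary if this number is zero or if $k=0$. This determines the errors $c_k$ in Lemma~\ref{lem:embed}.

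If $u_{p,k}\ne0$, then $s_k\in[j+\frac14,j+\frac74]$ for some $j\equiv p$. In that case $4^j$ is of order $4+t_k$ and $|A_p(s_k^3)-\omega_j|\le e^{-3j^2/4}$. We also have $s_k-s_{k-1}\le\alpha_k/(4+t_{k-1})$. Together with \eqref{eq:rot}, these facts give $\|c_k\|=O(s_k^2/t_k)$. The same bound holds for $b_k$, because the indices $l$ with $t_l\le t_k/2$ have total weight at most $e^{-t_k/2}$ in this average. The conditional variances are therefore at most $k^{3a-2+o(1)}$.

At each time, one of the two planes has $|u_{p,k}|=1$. Thus $r_k\ge|1-A_p(s_k^3)|$, which is positive for all $k$ and of order $k^{-(1-a)/2}$ for large $k$. The inequality $a<a_\beta$ is equivalent to $3a-2<-\beta(1-a)$, so \eqref{Vb} holds for some $\theta$. Finally, $\|x_k\|\ge s_k^3\to\infty$.
\end{proof}

\begin{remark}
The dimension must enter our estimates. On $\CC^m$ with the maximum norm, so that $d=2m$, let $T$ multiply the $l$-th coordinate by a unit number $\omega_l$ with $|1-\omega_l|=Q^{-l}$, where $Q>1$. Start at $(1,\dots,1)$ with no noise. If $1\le2t_n\le Q^{2m}$, then \eqref{eq:rot}, applied to the least $l\ge1$ with $2t_n\le Q^{2l}$, gives
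\[
r_n\ge\frac1{2Q\sqrt{t_n}} .
\]
With $Q=2$, this shows that the constant in the second bound of \eqref{eq:error} can grow at least linearly in $d$. With $Q=(2t_N)^{1/d}$, it shows that up to a given horizon $N$ the gain over $1/\sqrt{t_n}$ may never exceed a factor of order $t_N^{1/d}$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bb} J.-B. Baillon and R.~E. Bruck, \emph{The rate of asymptotic regularity is $O(1/\sqrt n)$}, Lecture Notes in Pure and Appl. Math. 178, Dekker, 1996, 51--81.

\bibitem{ben} M. Bena\"im, \emph{Dynamics of stochastic approximation algorithms}, S\'eminaire de Probabilit\'es XXXIII, Springer, 1999, 1--68.

\bibitem{bz} E. Blaser and S. Zhang, \emph{Asymptotic and finite sample analysis of nonexpansive stochastic approximations with Markovian noise}, arXiv:2409.19546.

\bibitem{bc} M. Bravo and R. Cominetti, \emph{Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds}, SIAM J. Control Optim. 62 (2024); arXiv:2208.04193.

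\bibitem{bcp} M. Bravo, R. Cominetti and M. Pavez-Sign\'e, \emph{Rates of convergence for inexact Krasnosel'skii--Mann iterations in Banach spaces}, Math. Program. 175 (2019), 241--262.

\bibitem{bco} M. Bravo and J.~P. Contreras, \emph{Stochastic Halpern iteration in normed spaces and applications to reinforcement learning}, Math. Program. (2026).

\bibitem{csv} R. Cominetti, J.~A. Soto and J. Vaisman, \emph{On the rate of convergence of Krasnosel'skii--Mann iterations and their connection with sums of Bernoullis}, Israel J. Math. 199 (2014), 757--772.

\bibitem{ccp} D. Cortild, C. Cartis and J. Peypouquet, \emph{Stochastic Krasnoselskii--Mann iterations: Convergence without uniformly bounded variance}, arXiv:2604.22581.

\bibitem{dls} A. Daniilidis, O. Ley and S. Sabourau, \emph{Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions}, J. Math. Pures Appl. 94 (2010), 183--199.

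\bibitem{dgm} J. Diakonikolas, C. Guzm\'an and D. Mart\'inez-Rubio, \emph{Oracle complexity of stochastic fixed-point equations with nonexpansive maps}, arXiv:2609.09524.

\bibitem{lee} J. Lee, \emph{Optimal oracle complexity of dual Halpern iteration in normed spaces}, arXiv:2610.26484.

\bibitem{st} E. Stepanov and Y. Teplitskaya, \emph{Self-contracted curves have finite length}, J. Lond. Math. Soc. 96 (2017), 455--481.

\bibitem{tcs} R. Tamizholi, S. Chandak and R. Singh, \emph{Optimal last-iterate bounds for nonexpansive stochastic approximation}, arXiv:2611.13846.

\bibitem{rvi} \emph{Minimax convergence rates for synchronous RVI Q-learning in weakly communicating MDPs}, preprint, arXiv:2612.38720.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:det}}\label{app}

The idea is that an orbit which almost returns after $p$ steps cannot be slow at times somewhat larger than $p^2$. Each slow scale therefore forces the orbit to spread out. A volume argument limits the number of slow scales that are close together, and self-contractedness limits the number of those that are far apart.

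We write $S(k,k')=\sum_{k<i\le k'}\epsilon_i$, so that $\|w_{k'}-G^{k'-k}w_k\|\le S(k,k')$. Recall that $\rho$ is $2$-Lipschitz, that $\rho(Gx)\le\rho(x)$, and that $\|G^kx-x\|\le k\rho(x)$.

\subsection{Three estimates valid in every normed space}

\begin{lemma}\label{lem:bb}
Let $A,\mu\ge0$. If $\|G^kx-x\|\le A+\mu k$ for all $k\ge0$, then $\rho(G^nx)\le\mu+\frac32A/\sqrt{n+1}$ for all $n\ge0$. In particular, for all $x$ and $y$,
\begin{equation}\label{eq:B1}
\rho(G^nx)\le\rho(y)+\frac{3\|x-y\|}{\sqrt{n+1}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $y_k=G^kx$. For $k\ge l\ge0$ set
\[
c(k,l)=\tfrac12\|y_k-y_l\|+\tfrac12\|Hy_k-y_l\|,
\]
and let $c(l-1,l)=0$. For $k\ge l\ge1$, convexity of the norm and nonexpansivity of $H$ give $\|y_k-y_l\|\le c(k-1,l)$ and $\|Hy_k-y_l\|\le c(k,l-1)$. Hence $f(k,l)=c(k,l)-\mu(k-l+1)$ satisfies
\[
f(k,l)\le\tfrac12f(k-1,l)+\tfrac12f(k,l-1),\qquad f(l-1,l)=0 .
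\]
Since $Hy_k-y_0=(y_{k+1}-y_0)+(y_{k+1}-y_k)$ and $\|y_{k+1}-y_k\|\le A+\mu$, we also have $f(k,0)\le\frac32A$.

Start a walk at $(n,n)$ that lowers one of its two coordinates, each with probability $\frac12$, and stop it when $k<l$ or $l=0$. Then $f(n,n)$ is at most $\frac32A$ times the probability of stopping at $l=0$. This event requires the simple random walk $k-l$ to stay nonnegative for $n$ steps, which has probability $2^{-n}\binom n{\lfloor n/2\rfloor}\le1/\sqrt{n+1}$. As $c(n,n)=\rho(y_n)$, the first claim follows. For \eqref{eq:B1}, take $A=2\|x-y\|$ and $\mu=\rho(y)$.
\end{proof}

\begin{lemma}\label{lem:compare}
For all $0\le b\le i$ and $y\in\RR^d$,
\[
\rho(w_i)\le\rho(y)+\frac{5\|w_b-y\|}{\sqrt{i-b+1}}+8\sum_{b<k\le i}\frac{\epsilon_k}{\sqrt{i-k+1}} .
\]
\end{lemma}

\begin{proof}
We argue by induction on $n=i-b$. The case $n=0$ holds because $\rho$ is $2$-Lipschitz. For $n\ge1$, let $m=\lceil n/2\rceil$ and $y'=G^mw_b$. Both $m+1$ and $n-m+1$ are at least $(n+1)/2$. By \eqref{eq:B1}, $\rho(y')\le\rho(y)+5\|w_b-y\|/\sqrt{n+1}$. Moreover,
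\[
\frac{5\|w_{b+m}-y'\|}{\sqrt{n-m+1}}\le\frac{8\,S(b,b+m)}{\sqrt{n+1}}\le8\sum_{b<k\le b+m}\frac{\epsilon_k}{\sqrt{i-k+1}} .
\]
The induction hypothesis, applied to $b+m$ and $y'$, completes the proof.
\end{proof}

\begin{lemma}\label{lem:period}
For all $x$ and all integers $p\ge1$, $l\ge0$ and $n\ge9p^2(l+1)$,
\[
p\,\rho(G^nx)\le\|G^px-x\|+2^{-l}\dist(x,\fix(G)).
\]
\end{lemma}

\begin{proof}
Let $\mu=\|G^px-x\|/p$. Every point $y$ of the orbit of $x$ satisfies $\|G^py-y\|\le p\mu$. Dividing $k$ by $p$ with remainder, we get
\[
\|G^ky-y\|\le\mu k+p\,(\rho(y)-\mu)_+ .
\]
By Lemma~\ref{lem:bb}, the excess $(\rho-\mu)_+$ is therefore at least halved every $9p^2$ steps along the orbit. After the first $9p^2$ steps it is at most $\dist(x,\fix(G))/p$, by \eqref{eq:B1}.
\end{proof}

\subsection{Counting the slow scales}
The theorem is trivial if $K=0$. Otherwise we multiply the norm by a constant so that $K=1$, which does not change the space up to isometry. All the points $G^kw_i$ then lie in one ball of radius $1$ centered at a fixed point.

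Fix $\lambda\in(0,1]$, and call $j$ \emph{slow} if $u_j\ge\lambda$. Let $q$ be the least positive integer for which $l=\lfloor4^q/72\rfloor-1$ satisfies
\[
2^{-l}\le\delta\triangleq\lambda\,2^{-q-3}.
\]
Then $q\ge5$, $l\ge0$, and $2^q\le C\sqrt{\ln(e/\lambda)}$.

\begin{lemma}\label{lem:sep}
Let $j$ be slow. If $0\le k<k'\le4^j/2$ and $2^{j-q-1}\le k'-k\le2^{j-q+1}$, then
\[
3\delta\le\|w_{k'}-w_k\|+2S(k,4^j).
\]
\end{lemma}

\begin{proof}
Put $p=k'-k$ and $y=G^{4^j-k}w_k$. Since $9p^2(l+1)\le4^j/2\le4^j-k$, Lemma~\ref{lem:period} gives
\[
p\,\rho(y)\le\|w_{k'}-w_k\|+S(k,k')+\delta .
\]
On the other hand, $\lambda\le u_j\le2^j\rho(y)+S(k,4^j)$. Multiplying by $p\,2^{-j}\in[2^{-q-1},1]$ gives $4\delta\le p\,\rho(y)+S(k,4^j)$. The claim follows by combining the two bounds.
\end{proof}

\begin{lemma}\label{lem:pack}
If $q\le J\le J'<2J$ and $S(4^{J-1},4^{J'})\le\delta$, then $[J,J']$ contains at most $d\log_2(3/\delta)$ slow integers.
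\end{lemma}

\begin{proof}
Let $\mathcal J$ be the set of these integers. To each $E\subseteq\mathcal J$ we associate the time
\[
k(E)=4^{J-1}+\sum_{j\in E}2^{j-q}\le4^J/2 .
\]
For $E\ne E'$ we can write $|k(E)-k(E')|=\sum_j\sigma_j2^{j-q}$, where the coefficients $\sigma_j\in\{0,\pm1\}$ vanish outside $\mathcal J$ and the leading one equals $1$. If the leading index is $j$ and $\sigma_{j-1}=-1$, we merge these two terms into a leading term with index $j-1\in\mathcal J$ and coefficient $1$. Repeating this until $\sigma_{j-1}\ge0$, we find $j\in\mathcal J$ with
\[
2^{j-q-1}\le|k(E)-k(E')|\le2^{j-q+1}.
\]
By Lemma~\ref{lem:sep}, the $2^{|\mathcal J|}$ points $w_{k(E)}$ are at mutual distances at least $\delta$. They lie in a ball of radius $1$, so a comparison of volumes gives $2^{|\mathcal J|}\le(3/\delta)^d$.
\end{proof}

For distant scales we use the theorem of Stepanov and Teplitskaya \cite{st}, in its version for finite sequences. It states that for each finite dimensional normed space there is a constant $C$ with the following property. If points $P_0,\dots,P_m$ satisfy $\|P_k-P_j\|\le\|P_k-P_i\|$ whenever $i\le j\le k$, then
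\begin{equation}\label{eq:ST}
\sum_{i=1}^m\|P_i-P_{i-1}\|\le C\,\operatorname{diam}\{P_0,\dots,P_m\}.
\end{equation}

\begin{lemma}\label{lem:windows}
At most $C/\delta$ of the intervals $[2^s,2^{s+1})$, $s=0,1,2,\dots$, contain a slow integer $j>q$.
\end{lemma}

\begin{proof}
By keeping every fourth such interval, it suffices to bound the length $m$ of a finite sequence of slow integers with $j_1>q$ and $j_{i+1}\ge8j_i$. Let $b_0=0$ and $b_i=2^{j_i-q}$. Then $b_i\ge2^i$, $b_{i-1}\le b_i/2$, and $b_{i+1}\ge\max\{b_i^4,4^{j_i}\}$. Define $\zeta_0=w_0$, $S_0=0$, and
\[
\zeta_i=G^{\,b_i-b_{i-1}}w_{b_{i-1}},\qquad S_i=S(b_{i-1},b_i)\qquad(1\le i\le m).
\]
We have $\|\zeta_i-w_{b_i}\|\le S_i$, and \eqref{eq:B1} gives $\rho(\zeta_k)\le5/\sqrt{b_k}$ for $k\ge1$. For $1\le i<k$, comparing $\zeta_i$ with $G^{\,b_i-b_{i-1}}\zeta_k$ yields
\[
\|\zeta_k-\zeta_i\|\le\|\zeta_k-w_{b_{i-1}}\|+b_i\,\rho(\zeta_k)\le\|\zeta_k-\zeta_{i-1}\|+D_i,
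\]
where $D_i=S_{i-1}+5/b_i$. Note that $\sum_iD_i\le6$.

We absorb these defects in an extra coordinate. In $\RR^d\times\RR$ with the norm $\|x\|+|t|$, the points $P_i=(\zeta_i,\,D_1+\dots+D_i)$ satisfy $\|P_k-P_i\|\le\|P_k-P_{i-1}\|$ for $1\le i\le k$, and their diameter is at most $8$. By \eqref{eq:ST},
\[
\sum_{i=1}^m\|w_{b_i}-w_{b_{i-1}}\|\le2+\sum_{i=1}^m\|\zeta_i-\zeta_{i-1}\|\le C .
\]
Lemma~\ref{lem:sep} gives $3\delta\le\|w_{b_i}-w_{b_{i-1}}\|+2S(b_{i-1},4^{j_i})$ for each $i$. No index belongs to more than two of the intervals $(b_{i-1},4^{j_i}]$. Summing over $i$, we obtain $3\delta m\le C+4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
(a) There is nothing to prove for $i\le1$. For $2\cdot4^j\le i<8\cdot4^j$, apply Lemma~\ref{lem:compare} with $b=4^j>i/8$. Since $i-b+1\ge4^j$, taking the infimum over $y$ gives the claim.

(b) Group the integers $j>q$ into cells according to the pair
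\[
\big(\lfloor\log_2j\rfloor,\ \lfloor S(0,4^j)/\delta\rfloor\big).
\]
The second entry changes at most $1/\delta$ times. By Lemma~\ref{lem:windows}, at most $C/\delta$ cells therefore contain a slow integer. Each cell is an interval of integers $[J-1,J']$ with $J'<2J$ and $S(4^{J-1},4^{J'})\le\delta$. By Lemma~\ref{lem:pack}, it contains at most $1+d\log_2(3/\delta)$ slow integers. Hence
\[
\#\{j:u_j\ge\lambda\}\le q+1+\frac C\delta\,\ln\frac3\delta\le\frac C\lambda\,\ln^{3/2}\frac e\lambda .
\]
Multiplying by $2\lambda$ and integrating over $(0,1]$ gives $\sum_ju_j^2\le C$. The bounds on $g_i$ follow from its definition and from $g_0,g_1\le2K$.

(c) In the normalized norm, the threshold $4^{-\gamma j}$ becomes $c\,4^{-\gamma j}$ for some $c>0$. For large $J$ take $\lambda=c\,16^{-\gamma J}$, so that every $j\in[J,2J)$ above the threshold is slow. Then $q=O(\ln J)$ and $\delta=16^{-\gamma J+o(J)}$, whereas $S(4^{J-1},\infty)=O(16^{-\gamma'J})$. Thus Lemma~\ref{lem:pack} applies with $J'=2J-1$, and there are at most $(4d\gamma+o(1))J$ such integers.

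Let $A(J)$ be the number of $j<J$ above the threshold. We have shown that
\[
A(J)\le A(\lceil J/2\rceil)+(4d\gamma+o(1))\lceil J/2\rceil .
\]
Dividing by $J$ and taking upper limits gives $\limsup_JA(J)/J\le4d\gamma$.
\end{proof}

\end{document}
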